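# Sharp Dependence Thresholds for the Positive Cauchy Combination Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive Cauchy combination test (PCCT) of Ouyang et al. (2024) is calibrated at a fixed level by the Landau law, a stable law of index one, which they derive under fast mixing. We study how much dependence this calibration tolerates for $K$ two-sided normal $p$-values. We first obtain the same limit, with the same centering, under a logarithmic condition on the correlations, and we prove a converse. For a stationary normal sequence with correlations $r(n)=O(1/\log n)$, the limit holds if and only if $K^{-1}\sum_{n\le K}r(n)^2=o\{(\log K)^{-4}\}$. We then allow arbitrary correlation up to a lag $h$. After a change of location and scale, the limit remains Landau for every such normal array if and only if $K/h$ grows faster than every power of $\log K$. Below this threshold, stable limits of every index in $(1,2)$ occur.

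## 1 Introduction

In genetic association studies and other large-scale problems, a global null hypothesis is often tested by merging many dependent $p$-values. Let $X_1,\dots,X_K$ be z-scores and let $p_i=2\{1-\Phi(|X_i|)\}$. We work under the global null, so each $X_i$ is standard normal. The joint law, and in particular the correlations $\rho_{ij}$, may depend on $K$. All limits are taken as $K\to\infty$.

The Cauchy combination test (CCT) of Liu and Xie (2020) and the PCCT use
$$
T_{\rm CCT}=\frac1K\sum_{i=1}^K\cot(\pi p_i),\qquad T_{\rm PCCT}=\frac1K\sum_{i=1}^K\cot(\pi p_i/2).
$$
The second statistic is also the half-Cauchy statistic of Liu, Meng and Pillai (2025), and it is closely related to the harmonic mean $p$-value of Wilson (2019). Both papers use the Landau law under independence. Under dependence, most of the theory concerns a significance level tending to zero; see Fang et al. (2023), Gui et al. (2025) and Yang and Xue (2026).

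For a fixed level, Theorem 3.1 of Ouyang et al. (2024) states that
$$
T_{\rm CCT}\stackrel d\to W_{\mathcal C},\tag{1.1}
$$
$$
T_{\rm PCCT}-\Delta_{\mathcal P}\stackrel d\to S_0,\qquad \Delta_{\mathcal P}=K\int_0^\infty\frac{2\sin(x/K)}{\pi(1+x^2)}\,dx .\tag{1.2}
$$
Here $W_{\mathcal C}$ is standard Cauchy, and $S_0$ has the Landau law:
$$
Ee^{itS_0}=\exp\{-|t|-(2i/\pi)t\log|t|\},\qquad Ee^{-sS_0}=\exp\{(2/\pi)s\log s\}\quad(s>0).
$$
They assume bivariate normality and $K\alpha_h\to0$ for some $h=o(K)$, where $\alpha_h$ is the strong mixing coefficient. Their proof treats a stationary sequence and rests on Bartkiewicz et al. (2011).

Other limit theorems for dependent heavy-tailed sums are due to Davis (1983) and, for normal sequences with power-law correlations, to Sly and Heyde (2008). The closest recent work is Ota (2026). For one-sided $p$-values with a common correlation $\rho_K\downarrow0$, Ota shows that the CCT is asymptotically exact if and only if $\rho_K(\log K)^3\to0$. Remark 2.1 of that paper leaves two-sided $p$-values open.

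Two questions remain. The first is how slowly distant correlations may decay. The second is how strong nearby correlations may be. For instance, if each of $K/2$ independent z-scores is listed twice, then $\alpha_2=0$, yet the centering in (1.2) is wrong by $(2/\pi)\log2+o(1)$. Outside the stationary setting, the constants must therefore depend on the correlations, and the issue is whether the Landau shape survives.

This paper makes three contributions. First, we prove (1.2) for general correlation matrices under a logarithmic condition, together with a converse. For stationary sequences, the result also weakens the mixing rate needed for (1.1) and (1.2) from $o(1/n)$ to $o\{(\log n)^{-2}\}$. Second, we prove a Landau limit with no restriction on the correlations within blocks, provided that the relative block sizes vanish faster than every power of $1/\log K$. Third, we show that this threshold is exact.

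Section 2 treats the original centering. Section 3 gives the corrected critical region under arbitrary local dependence, and Section 4 establishes its sharpness. Section 5 concludes. All proofs are in the Appendix.

## 2 The Limit Distribution under Weak Dependence

We use two levels of normality.

**Assumption 1.** Each pair $(X_i,X_j)$ is bivariate normal, with zero means and unit variances.

**Assumption 2.** The vector $(X_1,\dots,X_K)$ is normal, possibly singular, with zero means and unit variances.

Let $\alpha_h$ be the supremum of $|{\rm pr}(A\cap B)-{\rm pr}(A){\rm pr}(B)|$ over $k$, $A\in\sigma(X_1,\dots,X_k)$ and $B\in\sigma(X_{k+h},\dots,X_K)$. Put
$$
\omega(\rho)=(\log K)^4\rho^2K^{2|\rho|/(1+|\rho|)},\qquad
D_K=\frac1{K^2}\sum_{i\ne j}\omega(\rho_{ij}),\qquad
V_K=\frac{(\log K)^4}{K^2}\sum_{i\ne j}\rho_{ij}^2 .
$$
The sum $D_K$ resembles the one used by Berman (1964) for maxima. Pairs with $|\rho_{ij}|=O(1/\log K)$ contribute comparable amounts to $D_K$ and $V_K$.

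**Theorem 2.1.**

(i) *Under Assumption 2, if $D_K\to0$, then (1.2) holds.*

(ii) *Under Assumption 1, if $D_K\to0$ and $\alpha_h\to0$ for some $h=o(K)$, then (1.1) and (1.2) hold.*

(iii) *Under Assumption 2, suppose that $D_K=O(V_K)+o(1)$. Then (1.2) holds if and only if $V_K\to0$.*

Part (i) needs neither mixing nor an ordering of the tests. Part (iii) gives explicit criteria in two standard models.

**Corollary 2.1.** *Suppose Assumption 2 holds.*

(i) *If $\rho_{ij}=\rho_K\in[0,1]$ for $i\ne j$, then (1.2) holds if and only if $\rho_K(\log K)^2\to0$.*

(ii) *If $(X_i)$ is a fixed stationary sequence with correlations $r(n)=O(1/\log n)$, then (1.2) holds if and only if*
$$
\frac{(\log K)^4}{K}\sum_{n=1}^Kr(n)^2\to0 .
$$

Thus Berman's condition $r(n)\log n\to0$, which suffices for the largest z-score to behave as under independence, is not enough for the PCCT.

Theorem 2.1(ii) contains the theorem of Ouyang et al. in the stationary setting of their proof. Indeed, the identity ${\rm pr}(X_i>0,X_j>0)=1/4+\arcsin(\rho_{ij})/(2\pi)$ gives
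$$
|\rho_{ij}|\le2\pi\alpha_h\qquad(|i-j|\ge h).\tag{2.1}
$$
Their assumption therefore forces $r(n)=o(1/n)$. The proof of Corollary 2.1(ii) shows that $r(n)=o\{(\log n)^{-2}\}$ already gives $D_K\to0$.

## 3 The Corrected Critical Region

The condition $D_K\to0$ excludes a positive fraction of nearly duplicated tests, as arises under linkage disequilibrium. We now remove every restriction on local correlations.

**Assumption 3.** There is a partition of $\{1,\dots,K\}$ into blocks $I_1,\dots,I_m$ and a possibly empty set $I_0$, all depending on $K$, such that $|I_0|=o(K/\log K)$,
$$
\frac1{K^2}\sum_{1\le k<l\le m}\ \sum_{i\in I_k,\,j\in I_l}\omega(\rho_{ij})\to0,\tag{3.1}
$$
and $R_K=K/\max_{k\ge1}|I_k|$ satisfies
$$
\frac{\log R_K}{\log\log K}\to\infty .\tag{3.2}
$$

Condition (3.1) holds when the correlations between blocks are uniformly $o\{(\log K)^{-2}\}$. Condition (3.2) permits as few as $(\log K)^{\log\log\log K}$ blocks. Define
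$$
H(x)=\frac1{\pi\{1-\Phi(|x|)\}},\qquad Z_k=\frac1K\sum_{i\in I_k}H(X_i)=\frac2{\pi K}\sum_{i\in I_k}\frac1{p_i}.
$$

**Theorem 3.1.** *Suppose Assumptions 2 and 3 hold. For large $K$, the equation*
$$
a^2=\frac\pi2\sum_{k=1}^mE\big(Z_k^2e^{-Z_k/a}\big)
$$
*has a largest positive solution $a_K$, and $c\le a_K\le C\log K$ for absolute constants $c,C>0$. With*
$$
b_K=\sum_{k=1}^mE\big(Z_ke^{-Z_k/a_K}\big)+\frac2\pi\Big(a_K-\log\frac\pi2\Big),
$$
*we have*
$$
\frac{T_{\rm PCCT}-b_K}{a_K}\stackrel d\to S_0 .
$$

Let $p_S(1-\alpha)$ be the $(1-\alpha)$-quantile of $S_0$. By Theorem 3.1, the region $T_{\rm PCCT}\ge b_K+a_Kp_S(1-\alpha)$ has asymptotic size $\alpha$ for each fixed $\alpha\in(0,1)$. Its constants involve only the correlation matrices of the individual blocks.

The blocks may grow and change with $K$, so results on regular variation in a fixed dimension do not apply. The following uniform estimate takes their place.

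**Proposition 3.1.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 2 holds, $K\ge C$ and $\log R\ge C\log\log K$. Let $I$ be a nonempty set of indices with $w=|I|/K\le1/R$, and put*
$$
Z=\frac1K\sum_{i\in I}H(X_i),\qquad \kappa_n(\lambda)=E(Z^ne^{-\lambda Z}).
$$
*Then, for $(\log K)^{-2}\le\lambda\le\log K$,*
$$
\lambda\kappa_2(\lambda)\ge cw,\qquad
\Big|\frac{\lambda\kappa_3(\lambda)}{\kappa_2(\lambda)}-1\Big|\le C\Big(\frac{\log\log K}{\log R}\Big)^{1/2}.
$$

For a tail proportional to $t^{-\gamma}$ with $0<\gamma<2$, the ratio $\lambda\kappa_3/\kappa_2$ tends to $2-\gamma$ as $\lambda\to0$. The proposition thus says that a block sum has index close to one on the relevant scale, whatever its correlation matrix.

The proof compares $Z$ with the likelihood ratio of a normal location mixture. It then integrates by parts along the posterior mean process, stopped when its energy reaches $(\log R)/4$. This process is familiar from filtering and from stochastic localization (Eldan, 2013). The stopping rule makes the resulting shift multiply all relevant terms of $Z$ by nearly the same factor.

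## 4 Sharpness of the Threshold

Condition (3.2) cannot be weakened, even for independent blocks whose internal correlations tend to zero.

**Theorem 4.1.** *Let $A>0$ and $\gamma\in(1,2)$ satisfy $A(1-1/\gamma)^2<1$. Under Assumption 2, divide the indices into $m=\lceil(\log K)^A\rceil$ consecutive independent blocks whose sizes differ by at most one. Within each block, let all correlations equal*
$$
\rho=\frac{\log m}{\gamma^2\log K}.
$$
*Then there are $a_K\to\infty$ and $b_K$ such that $(T_{\rm PCCT}-b_K)/a_K$ converges in distribution to a nondegenerate stable law of index $\gamma$.*

Here the statistic is dominated by a sum of nearly lognormal block effects. The appearance of stable laws in such sums is known from Ben Arous et al. (2005). Combining Theorems 3.1 and 4.1 identifies the admissible range of dependence.

**Corollary 4.1.** *Let $h=h_K$ be integers with $1\le h<K$.*

(i) *Suppose $\log(K/h)/\log\log K\to\infty$. Then the conclusion of Theorem 3.1 holds, for a suitable partition, for every array satisfying Assumption 2 and*
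$$
\max_{|i-j|\ge h}|\rho_{ij}|=o\{(\log K)^{-2}\}.
$$
*By (2.1), the last condition holds if $\alpha_h(\log K)^2\to0$.*

(ii) *Otherwise, there is an array satisfying Assumption 2 and $\alpha_h=0$ for which $(T_{\rm PCCT}-b_K)/a_K$ does not converge in distribution to $S_0$ for any $a_K>0$ and $b_K$.*

For arrays, the condition $h=o(K)$ is therefore insufficient, even when the location and scale may be chosen freely.

## 5 Conclusion

Two thresholds govern the fixed-level calibration of the PCCT. Distant correlations disturb the original limit when their root mean square reaches order $(\log K)^{-2}$. Arbitrary local correlations affect only the location and scale, as long as their range is $o\{K/(\log K)^A\}$ for every $A$.

These results are asymptotic, and the error bound in Proposition 3.1 decreases slowly. The corrected critical region requires the within-block correlations. We have treated the CCT only in Theorem 2.1(ii), because its score is unbounded below and the convexity arguments do not apply to it.

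## Appendix: Technical Proofs

Write $\ell=\log K$, and take $K$ large. The positive constants $c,C$ may change from line to line. They are absolute, except that in the proofs of Theorem 2.1(iii), Corollary 2.1 and Theorem 4.1 they may depend on the fixed parameters of the model. Let $\varphi$ be the standard normal density.

The function $H$ is even and increasing in $|x|$. It is log-convex, because $1-\Phi$ is log-concave. The Mills ratio bounds and the uniformity of $p_1$ give
$$
H(x)\asymp(1+|x|)e^{x^2/2},\qquad \Big|\frac{H'(x)}{H(x)}-x\Big|\le1\quad(x\ne0),\qquad {\rm pr}\{H(X_1)>t\}\le\frac1t.\tag{A.1}
$$
Hence, for $Z=K^{-1}\sum_{i\in I}H(X_i)$ and $w=|I|/K$,
$$
E\min(Z,t)\le w\{1+\log(1+Kt)\}.\tag{A.2}
$$

Let $P_n$ be the orthonormal Hermite polynomials. If $g=\sum c_nP_n$ is even and $(X,Y)$ is standard bivariate normal with correlation $\rho$, Mehler's formula gives
$$
\Gamma_g(\rho):={\rm cov}\{g(X),g(Y)\}=\sum_{n\ge2,\ n\text{ even}}c_n^2\rho^n .\tag{A.3}
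$$

Put $T_H=K^{-1}\sum_{i=1}^KH(X_i)$. The function $\cot(\pi p/2)-2/(\pi p)$ is bounded on $(0,1]$ and has integral $-(2/\pi)\log(\pi/2)$. So $T_{\rm PCCT}-T_H$ is bounded, and (A.3) yields
$$
T_{\rm PCCT}-T_H\stackrel p\to-\frac2\pi\log\frac\pi2\qquad\text{whenever }\ K^{-2}\sum_{i,j}\rho_{ij}^2\to0.\tag{A.4}
$$
Under independence, (1.1) is exact and (1.2) is the classical stable limit theorem (Gnedenko and Kolmogorov, 1954).

### A.1 Proof of Theorem 2.1

The first lemma uses hypercontractivity, which Sly and Heyde (2008) also applied to infinite-variance functionals.

**Lemma A.1.** *Let $g$ be even, with ${\rm pr}\{|g(X_1)|>t\}\le1/t$ for all $t>0$ and $Eg(X_1)^2\le MK$, where $M\ge1$. Then $0\le\Gamma_g(\rho)\le CM^2\omega(\rho)$.*

*Proof.* Let $r=|\rho|$. Splitting at $|g|=K$ gives $E|g(X_1)|^{1+r}\le K^r(1+\ell+M)$. Gaussian hypercontractivity states that $E|g(X)g(Y)|\le\|g\|_{1+r}^2$ (Janson, 1997, Chapter 5). Therefore
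$$
\Gamma_g(\rho)\le CM^2\ell^2K^{2r/(1+r)}.
$$
This proves the claim for $r\ge1/\ell$. For $r<1/\ell$, (A.3) gives $\Gamma_g(\rho)\le(r\ell)^2\Gamma_g(1/\ell)\le CM^2r^2\ell^4$. ∎

The second lemma combines the argument of Newman (1980) with the Gaussian correlation inequality of Royen (2014). That inequality states that a centered normal law $\mu$ satisfies $\mu(A\cap B)\ge\mu(A)\mu(B)$ for closed convex sets $A,B$ symmetric about the origin.

**Lemma A.2.** *Suppose Assumption 2 holds, and let $I_1,\dots,I_m$ be disjoint sets satisfying (3.1). Then, uniformly for bounded $t$,*
$$
E\exp\Big(it\sum_{k=1}^mZ_k\Big)-\prod_{k=1}^mEe^{itZ_k}\to0 .
$$

*Proof.* Fix $M\ge1$ and choose $u>0$ with $H(u)=MK$. Let $\bar H$ equal $H$ on $[-u,u]$ and continue along the tangent lines outside. Then $\bar H$ is even and convex, and $0\le\bar H\le H$.

For $|x|>u$, (A.1) gives $\bar H(x)\le MK\{1+(u+1)(|x|-u)\}$. Given $|X_1|>u$, the variable $u(|X_1|-u)$ is stochastically smaller than a standard exponential. Hence $E\bar H(X_1)^2\le CMK$.

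Define $\bar Z_k$ using $\bar H$ in place of $H$. This changes each of the two characteristic functions by at most $2/M$.

The variables $U=\sum_{l<k}\bar Z_l$ and $V=\bar Z_k$ are even convex functions of $(X_1,\dots,X_K)$. By Royen's inequality,
$$
d(x,y)={\rm pr}(U\le x,V\le y)-{\rm pr}(U\le x){\rm pr}(V\le y)\ge0 .
$$
Hoeffding's covariance identity now gives
$$
\big|Ee^{it(U+V)}-Ee^{itU}Ee^{itV}\big|=t^2\Big|\iint e^{it(x+y)}d(x,y)\,dx\,dy\Big|\le t^2{\rm cov}(U,V).
$$
Sum over $k$ and apply Lemma A.1 and (3.1). The difference in the statement has modulus at most $4/M+M^2t^2o(1)$. Let $K\to\infty$ and then $M\to\infty$. ∎

**Proof of (i).** Apply Lemma A.2 with singletons, and use (A.4) both for the given array and for an independent one.

**Proof of (ii).** We use a classical blocking argument, as in Davis (1983). Write either statistic as $T=\sum_iY_i$. Then $KY_i$ is an even function of $X_i$ and ${\rm pr}(K|Y_i|>t)\le1/t$. Fix $\eta\in(0,1)$, and put $Y_i'=Y_i1\{|Y_i|\le\eta\}$ and $Y_i''=Y_i-Y_i'$. Applying Lemma A.1 to $KY_i'$ and to $\eta K1\{|Y_i|>\eta\}$ gives
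$$
{\rm var}\Big(\sum_iY_i'\Big)\le2\eta+CD_K,\qquad
{\rm pr}(Y_i''Y_j''\ne0)\le\frac{1+C\omega(\rho_{ij})}{\eta^2K^2}.
$$

Fix an integer $q$. Divide the indices into $q$ consecutive intervals of length at most $K/q+1$, and delete the last $h$ indices of each. With probability at least $1-qh/(\eta K)$, all deleted $Y_i''$ vanish. By the inequality of Volkonskii and Rozanov (1959), the characteristic function of the remaining sum of the $Y_i''$ differs from the product over the intervals by at most $16q\alpha_h$. For each interval $J$,
$$
\Big|E\exp\Big(it\sum_{j\in J}Y_j''\Big)-1-\sum_{j\in J}\big(Ee^{itY_j''}-1\big)\Big|
\le3\sum_{j,l\in J,\ j\ne l}{\rm pr}(Y_j''Y_l''\ne0).
$$
The right sides add up to at most $C\eta^{-2}(q^{-1}+D_K)$.

The same estimates hold for the statistic $T^{\rm ind}$ of an independent sample, and $E\sum_iY_i'$ is the same in both cases. Consequently,
$$
\limsup_K\big|Ee^{itT}-Ee^{itT^{\rm ind}}\big|\le C|t|\eta^{1/2}+C\eta^{-2}q^{-1}.
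$$
Let $q\to\infty$ and then $\eta\to0$.

**Proof of (iii).** Sufficiency follows from (i). For necessity, write $T=T_{\rm PCCT}$.

*Step 1: under Assumption 2, (1.2) implies $Ee^{-T}/Ee^{-T^{\rm ind}}\to1$.*

Since $T_H$ is a convex function of a normal vector, the distribution function $F_K$ of $T_H-\Delta_{\mathcal P}$ is log-concave. Also, $T-T_H$ is bounded, and the left tail of $S_0$ decreases faster than every exponential. So (1.2) provides $t_1<t_0$ such that, for large $K$,
$$
F_K(t_0)\ge\tfrac12,\qquad F_K(t_1)\le\tfrac12e^{-2(t_0-t_1)}.
$$
Log-concavity gives $F_K(t)\le e^{2(t-t_1)}$ for $t\le t_1$. Thus $e^{-(T-\Delta_{\mathcal P})}$ is uniformly integrable, and its mean tends to $Ee^{-S_0}$. The same is true for $T^{\rm ind}$.

*Step 2: if $V_K\ge c$ and $D_K\le CV_K$ along a subsequence, then $\liminf Ee^{-T}/Ee^{-T^{\rm ind}}>1$ along it.*

Define the even function $g=\sum c_nP_n$ by
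$$
g(X_i)=K\big[1-\exp\{-\cot(\pi p_i/2)/K\}\big].
$$
It satisfies Lemma A.1 with $M=2$, and letting $\rho\to0$ there gives $|c_2|\le C\ell^2$. Moreover, $g\ge0$, $g\le C$ on $[-1,1]$, and $g(x)\varphi(x)\ge c|x|$ for $2\le|x|\le\sqrt\ell$. Hence $c_2\asymp\ell^2$. We also have $Ee^{-T^{\rm ind}}=(1-c_0/K)^K\le e^{-c_0}$.

Šidák (1968) proved that the probability ${\rm pr}(|X_i|\le x_i\text{ for all }i)$ does not increase when all off-diagonal correlations are multiplied by $s\in[0,1]$. The function $e^{-T}$ is a mixture of indicators of such rectangles. Replace $X_i$ by $\sqrt sX_i+\sqrt{1-s}\,\varepsilon_i$, with independent standard normal $\varepsilon_i$, and condition on $X$. This gives
$$
Ee^{-T}\ge E\prod_{i=1}^K(1-G_i/K),\qquad G_i=\sum_nc_ns^{n/2}P_n(X_i)\in[0,K].
$$

Take $s=s_0\min(1,V_K^{-1/2})$, where $s_0\le1/2$ is a small constant. By Lemma A.1, $E\sum_i(G_i/K)^2\le C\ell^4K^{-1/3}$. So the event $\mathcal E=\{\sum_i(G_i/K)^2\le K^{-1/4}\}$ has probability tending to one. Using $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, we get
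$$
\frac{Ee^{-T}}{Ee^{-T^{\rm ind}}}\ge\{1-o(1)\}E(e^{-Y};\mathcal E),\qquad Y=\frac1K\sum_iG_i-c_0 .
$$

The degree-two part $Y_2=c_2sK^{-1}\sum_iP_2(X_i)$ satisfies $\|Y_2\|_2\asymp sV_K^{1/2}$. The remainder satisfies
$$
\|Y-Y_2\|_2^2=\frac1{K^2}\sum_{i,j}\sum_{n\ge4}c_n^2(s\rho_{ij})^n
\le\frac{(2s)^4}{K^2}\sum_{i,j}\Gamma_g(\rho_{ij}/2)\le Cs^4V_K .
$$
Hypercontractivity gives $E|Y_2|\ge c\|Y_2\|_2$. For small $s_0$, it follows that $Y$ is centered, bounded in $L^2$, and has $E|Y|$ bounded away from zero.

Finally, $e^{-y}\ge1-y+c\chi(y)$, where $\chi(y)=(1+y^2)^{1/2}-1$ is even and convex. Therefore
$$
E(e^{-Y};\mathcal E)\ge1+c\chi(E|Y|)-o(1),
$$
which proves Step 2.

If (1.2) holds and $V_K\not\to0$, the two steps contradict each other along a subsequence. ∎

### A.2 Proof of Corollary 2.1

(i) If $\rho_K\ell^2\to0$, then $D_K\to0$. Suppose instead that $\rho_K\ge c\ell^{-2}$ along a subsequence. By Šidák's inequality, $Ee^{-T_{\rm PCCT}}$ is at least its value at common correlation $c\ell^{-2}$. At that correlation, $D_K\asymp V_K\asymp1$. Steps 1 and 2 above exclude (1.2).

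(ii) If $|r(n)|=1$ for some $n\ge1$, then $|r(kn)|=1$ for all $k$. Since $r(n)\to0$, it follows that $r_*=\sup_{n\ge1}|r(n)|<1$. Choose $0<\epsilon<(1-r_*)/(1+r_*)$. Lags $n\le K^\epsilon$ contribute at most
$$
2\ell^4K^{\epsilon-1+2r_*/(1+r_*)}=o(1)
$$
to $D_K$. For larger lags, $K^{2|r(n)|}$ is bounded. Thus $D_K=O(V_K)+o(1)$.

Put $v_K=\ell^4K^{-1}\sum_{n\le K}r(n)^2$. Then $V_K\le2v_K\le4V_{2K}$, and Theorem 2.1(iii) applies. ∎

### A.3 Proof of Proposition 3.1

*Step 1: the lower bound.* Put $t=1/\lambda\ge1/\ell$ and fix $i\in I$. Write
$$
X_j=\rho_{ij}X_i+(1-\rho_{ij}^2)^{1/2}Y_j ,
$$
with $Y_j=0$ if $|\rho_{ij}|=1$. The other $Y_j$ are standard normal, and the vector $(Y_j)$ is independent of $X_i$. For fixed $(Y_j)$, let $Z(x)$ be the value of $Z$ at $X_i=x$. This function is log-convex and tends to infinity with $x$.

Since $X_j^2\le X_i^2+Y_j^2$, (A.1) gives
$$
Z(x)\le Ce^{x^2}K^{-1}\sum_{j\in I}H(Y_j).
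$$
By (A.2) with threshold one and Markov's inequality, $K^{-1}\sum_{j\in I}H(Y_j)\le4w\ell$ with probability at least $1/2$. On this event, the assumption on $R$ yields
$$
\log\{Z(x)/t\}\le x^2-1\qquad\text{for all }x.
$$
The unique positive root $x_1$ of $Z(x)=t$ therefore satisfies $x_1\ge1$. By convexity,
$$
0\le\log\{Z(x)/t\}\le4x_1(x-x_1)\qquad(x_1\le x\le2x_1).
$$
So $t\le Z(x)\le et$ on $[x_1,x_1+1/(4x_1)]$, and on this interval $H(x)\varphi(x)\ge cx_1$. It follows that $E\{H(X_i);\,t\le Z\le et\}\ge c$. Summing over $i$ gives $E(Z;\,t\le Z\le et)\ge cw$, and hence $\lambda\kappa_2(\lambda)\ge cw$.

*Step 2: the stopped posterior mean.* Write $X_i=\langle v_i,B_1\rangle$, where the $v_i$ are unit vectors and $B$ is a standard Brownian motion in $\mathbb R^K$. On $I\times[-3\sqrt\ell,3\sqrt\ell]$, let $\nu$ be $K^{-1}$ times the product of counting measure and Lebesgue measure. For a point $(i,\mu)$, put $\theta=\mu v_i$. For $0\le s\le1$, define
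$$
e_\theta(s)=e^{\langle\theta,B_s\rangle-s|\theta|^2/2},\qquad
M_s=\int e_\theta(s)\,d\nu,\qquad
\beta_s=\frac1{M_s}\int\theta\,e_\theta(s)\,d\nu .
$$
Then $M_0=6w\sqrt\ell$, the process $\beta$ is bounded, and $dM_s=M_s\langle\beta_s,dB_s\rangle$.

Let $L=(\log R)/4$, so that $1\le L\le\ell$. Let $\tau$ be the first time at which $\int_0^\tau|\beta_s|^2ds=L$, with $\tau=1$ if this does not happen by time one. Set
$$
N=\int_0^\tau\langle\beta_s,dB_s\rangle,\qquad Q=\int_0^\tau|\beta_s|^2ds,\qquad f=\int_0^\tau\beta_s\,ds .
$$
Then $Q\le L$, $|f|\le\sqrt L$ and $\log(M_\tau/M_0)=N-Q/2$.

Let ${\rm pr}^*$ be the probability law of $(i,\mu,B)$ with density $e_\theta(1)/M_0$ relative to $\nu\otimes{\rm pr}$. We apply Girsanov's theorem twice.

- Given $(i,\mu)$, the process $B_s-s\theta$ is a Brownian motion.
- The marginal law of $B$ has density $M_1/M_0$. Under it, $B_s-\int_0^s\beta_u\,du$ is a Brownian motion.

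Thus each of $N-\langle\theta,f\rangle$ and $N-Q$ is, in the corresponding filtration, the terminal value of a continuous martingale that starts at zero and has quadratic variation at most $L$. Consequently,
$$
\xi=L^{-1/2}\max\{|N-\langle\theta,f\rangle|,\ |N-Q|\}\quad\text{satisfies}\quad{\rm pr}^*(\xi>z)\le4e^{-z^2/2}.\tag{A.5}
$$

Let $\mathcal G=\{\max_{i\in I}|X_i|\le2\sqrt\ell\}$. On $\mathcal G$, (A.1) gives
$$
H(X_i)\le C\sqrt\ell\int_{X_i-1}^{X_i+1}e^{\mu X_i-\mu^2/2}\,d\mu .
$$
Hence $M_1\ge cZ/\sqrt\ell$ on $\mathcal G$. Also, for nonnegative functionals $U_i$ of $B$ that vanish outside $\mathcal G$,
$$
\frac1K\sum_{i\in I}E\{H(X_i)U_i\}\le Cw\ell\,E^*(U_i;\ |\mu-X_i|\le1).\tag{A.6}
$$

*Step 3: all relevant terms have nearly the same slope.* The derivative of $\log H(X_i)$ in the direction $f$ is
$$
\sigma_i=\frac{H'(X_i)}{H(X_i)}\langle v_i,f\rangle .
$$
Put $\epsilon_i=(|N-L|+|\sigma_i-L|)/L$. If $|\mu-X_i|\le1$, then (A.1) gives $|\sigma_i-\langle\theta,f\rangle|\le2\sqrt L$. Therefore
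$$
L\epsilon_i\le(2+3\xi)\sqrt L+2(L-Q).
$$

On $\mathcal G\cap\{Z\ge R^{-1/2}\}$, we have $M_1/M_0\ge cR^{1/2}/\ell\ge e^L$. On this event, either $Q=L$, or $\tau=1$ and $N\ge L+Q/2$. In both cases $L-Q\le|N-Q|\le\xi\sqrt L$. We conclude that, on $\mathcal G\cap\{|\mu-X_i|\le1\}$,
$$
\epsilon_i\le\frac{2+5\xi}{\sqrt L}+2\cdot1\{Z<R^{-1/2}\}.\tag{A.7}
$$

*Step 4: integration by parts.* For a Lipschitz function $G$ and a bounded progressively measurable process $u$, the Clark–Ocone formula (Nualart, 2006, Section 1.3) gives
$$
E\Big\{G(B_1)\int_0^1\langle u_s,dB_s\rangle\Big\}=E\Big\langle\nabla G(B_1),\int_0^1u_s\,ds\Big\rangle .
$$
Take $u_s=\beta_s1\{s\le\tau\}$ and $G=F(Z)$, where $F(z)=z^2e^{-\lambda z}$. This $G$ is Lipschitz, since $1+|X_i|\le CKZ$ and hence $|\nabla Z|\le CKZ^2$. We obtain
$$
E\{F(Z)N\}=E\Big\{F'(Z)\frac1K\sum_{i\in I}H(X_i)\sigma_i\Big\}.
$$
Divide by $L$, and compare $N/L$ and $\sigma_i/L$ with one. Since $E\{ZF'(Z)-F(Z)\}=\kappa_2-\lambda\kappa_3$, this gives
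$$
|\kappa_2-\lambda\kappa_3|\le\frac1K\sum_{i\in I}E\{H(X_i)J(Z)\epsilon_i\},\tag{A.8}
$$
where $J(z)=z(3+\lambda z)e^{-\lambda z}\le C\min(z,1/\lambda)$.

Put $z_0=4(\log\ell)^{1/2}$ and $\delta=(2+5z_0)/\sqrt L$. By the assumption on $R$, we have $\ell^{-1}\le\delta\le1/2$. In (A.8), use
$$
\epsilon_i\le\delta+(\epsilon_i-\delta)_+1_{\mathcal G}+\epsilon_i1_{\mathcal G^c}.
$$
The first term contributes $\delta(3\kappa_2+\lambda\kappa_3)$. By (A.5)–(A.7), the second contributes at most
$$
Cw\ell\big\{\lambda^{-1}E^*(\xi-z_0)_++R^{-1/2}\big\}\le Cw\ell(\lambda^{-1}\ell^{-8}+R^{-1/2})\le\frac{Cw}{\lambda\ell}.
$$
Outside $\mathcal G$, we have $Z\ge cK$ and $\epsilon_i\le C(|N|+Z^2)$. Since $E|N|\le\sqrt\ell$ and $\ell^{-2}\le\lambda\le\ell$, the third term contributes at most $e^{-\sqrt K}\le w/(\lambda\ell)$.

Step 1 gives $w/\lambda\le C\kappa_2$. Hence
$$
|\kappa_2-\lambda\kappa_3|\le C\delta\kappa_2+\delta|\kappa_2-\lambda\kappa_3| .
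$$
As $\delta\le1/2$ and $\delta\le C(\log\ell/\log R)^{1/2}$, the proposition follows. ∎

### A.4 Proof of Theorem 3.1

*Step 1: the scale.* Put $w_k=|I_k|/K$ and
$$
\Psi(\lambda)=\frac{\pi\lambda}2\sum_{k=1}^mE(Z_k^2e^{-\lambda Z_k}).
$$
Since $\kappa_2'=-\kappa_3$, Proposition 3.1 and (3.2) provide $\delta_K\to0$ such that
$$
\Psi(\lambda)\ge c,\qquad|\lambda\Psi'(\lambda)|\le\delta_K\Psi(\lambda)\qquad(\ell^{-2}\le\lambda\le\ell).\tag{A.9}
$$
Since $\lambda z^2e^{-\lambda z}\le\min(z,1/\lambda)$, (A.2) gives
$$
\Psi(\lambda)\le C\{1+\log(1+K/\lambda)\}\qquad(\lambda>0).\tag{A.10}
$$
The equation in the theorem is $\Psi(1/a)=a$. Its left side is larger at a small constant $a$, and smaller for all $a\ge C\ell$. By continuity, the largest solution $a=a_K$ exists and lies in $[c,C\ell]$.

*Step 2: independent blocks.* Let $Y_k=Z_k/a$, and define
$$
\Lambda(s)=\sum_{k=1}^m\log Ee^{-sY_k},\qquad
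\psi(s)=s\sum_{k=1}^mE(Y_k^2e^{-sY_k})=\frac2\pi\,\frac{\Psi(s/a)}{\Psi(1/a)} .
$$
By (A.9), $\psi(s)\to2/\pi$ locally uniformly on $(0,\infty)$, and $\psi(s)\le s^{-1/2}$ for $a\ell^{-2}\le s\le1$. By (A.10),
$$
\int_0^{a\ell^{-2}}\psi(s)\,ds=\frac2\pi\int_0^{\ell^{-2}}\Psi(\lambda)\,d\lambda=O(1/\ell).
$$

By (A.2), both $1-Ee^{-sY_k}$ and $E(Y_ke^{-sY_k})$ are $O(w_k\ell)$, uniformly in $k$ and locally uniformly in $s>0$. Moreover, $\sum_{k\ge1}(w_k\ell)^2\le\ell^2/R_K\to0$. Since
$$
\Lambda''(s)=\sum_{k=1}^m\bigg[\frac{E(Y_k^2e^{-sY_k})}{Ee^{-sY_k}}-\Big\{\frac{E(Y_ke^{-sY_k})}{Ee^{-sY_k}}\Big\}^2\bigg],
$$
we get $s\Lambda''(s)\to2/\pi$ locally uniformly, and $0\le s\Lambda''(s)\le2\psi(s)$ on $(0,1]$. Taylor's formula and $\Lambda(0+)=0$ then give
$$
\Lambda'(1)-\Lambda(1)=\int_0^1s\Lambda''(s)\,ds\to\frac2\pi .
$$
A second use of Taylor's formula shows that, for every $s>0$,
$$
\Lambda(s)+sb'\to\frac2\pi s\log s,\qquad
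b'=\frac2\pi-\Lambda'(1)=\frac2\pi+\sum_{k=1}^mE(Y_ke^{-Y_k})+o(1).
$$

Let $\mu_K$ be the law of $\sum_kY_k-b'$ when the blocks are made independent. We have shown that $\int e^{-sx}\mu_K(dx)\to Ee^{-sS_0}$ for all $s>0$. Apply the continuity theorem for moment generating functions to the normalized measures $e^{-x}\mu_K(dx)$. It follows that $\mu_K$ converges vaguely to the law of $S_0$. The limit is a probability law, so the convergence is weak.

*Step 3: the original statistic.* Since $a\ge c$, Lemma A.2 transfers this limit to the dependent blocks. By (A.2), $K^{-1}\sum_{i\in I_0}H(X_i)\to0$ in probability. Finally, by (3.1),
$$
K^{-2}\sum_{i,j}\rho_{ij}^2\le R_K^{-1}+2w_0+o(1)\to0 .
$$
So (A.4) applies and gives the stated centering $b_K$. ∎

### A.5 Proof of Theorem 4.1

*Step 1: reduction to block effects.* For $i$ in block $k$, write $X_i=\sqrt\rho\,U_k+\sqrt{1-\rho}\,\varepsilon_i$, with independent standard normal variables on the right. Define $u,v_m>0$ by
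$$
H(u)=K\log\ell,\qquad{\rm pr}(|U_1|>v_m)=1/m,
$$
and put $\sigma=u\sqrt\rho$. Then $u^2\sim2\ell$, $v_m^2\sim2\log m$ and $v_m\sim\gamma\sigma$. With probability tending to one, all $|X_i|\le u$ and all $|U_k|\le2v_m$.

Let $g(x)=H(x)1\{|x|\le u\}$. Then $Eg(X_1)=O(\ell)$ and $Eg(X_1)^2\le2K\log\ell$. Given the $U_k$, the $X_i$ are independent. So $K^{-1}\sum_ig(X_i)$ differs from its conditional mean by $O_p\{(\log\ell)^{1/2}\}$.

The density of $X_i$ given $U_k=v$ is
$$
\varphi(x)(1-\rho)^{-1/2}\exp\Big\{\frac{2\sqrt\rho\,xv-\rho x^2-\rho v^2}{2(1-\rho)}\Big\}.
$$
Thus, uniformly for $|v|\le2v_m$, we have $E\{g(X_i)\mid U_k=v\}=\{1+O(\rho\log m)\}G(v)$, where
$$
G(v)=\int_{-\sigma}^\sigma q(y)e^{yv-y^2/2}\,dy,\qquad q(y)=\rho^{-1/2}(H\varphi)(y/\sqrt\rho).
$$
Now $EG(U_1)=Eg(X_1)=O(\ell)$, and each block has relative size $1/m+O(1/K)$. Since $T_{\rm PCCT}-T_H$ is bounded, we obtain
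$$
T_{\rm PCCT}=\frac1m\sum_{k=1}^mG(U_k)+O_p\{(\log\ell)^2\}.\tag{A.11}
$$

*Step 2: estimates for $G$.* The function $G$ is even and increasing on $[0,\infty)$. By (A.1), $q\le C\sigma/\rho$ on $[-\sigma,\sigma]$ and $q\ge c\sigma/\rho$ on $[\sigma/2,\sigma]$. For $\sigma\le v\le2v_m$, this gives
$$
c\rho^{-1}e^{\sigma v-\sigma^2/2}\le G(v)\le C\sigma^2\rho^{-1}e^{\sigma v-\sigma^2/2},\tag{A.12}
$$
where the lower bound comes from $\sigma-1/\sigma\le y\le\sigma$.

For such $v$, the exponent $yv-y^2/2$ lies at least $(\sigma-y)^2/2$ below its value at $y=\sigma$. So, for each fixed $\epsilon>0$, the range $y\le(1-\epsilon)\sigma$ carries a vanishing fraction of $G(v)$. Hence
$$
(\log G)'(v)=\sigma\{1+o(1)\}\qquad\text{uniformly on }[\sigma,2v_m].\tag{A.13}
$$

*Step 3: the stable limit.* Put $Y_k=G(U_k)/G(v_m)$. For fixed $x>0$, (A.13) shows that $G(v)=xG(v_m)$ at a point $v(x)=v_m+\{\log x+o(1)\}/\sigma$. Therefore
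$$
m\,{\rm pr}(Y_1>x)=\frac{1-\Phi\{v(x)\}}{1-\Phi(v_m)}\to x^{-\gamma}.\tag{A.14}
$$

Since $\gamma<2$, (A.13) also gives $\{\log(G^2\varphi)\}'\ge c\sigma$ on $[\sigma,v_m]$. For fixed $x<1$ and large $K$, it follows that
$$
\int_\sigma^{v(x)}G^2\varphi\le\frac{Cx^2G(v_m)^2\varphi\{v(x)\}}\sigma\le\frac{Cx^{2-\gamma}G(v_m)^2}m .
$$
On $[0,\sigma]$, we have $G(v)\le C\sigma^2\rho^{-1}e^{v^2/2}$. Together with (A.12) and $\gamma>1$, this yields
$$
\int_0^\sigma G^2\varphi\le C\sigma^5G(\sigma)^2\varphi(\sigma)\le C\sigma^5e^{-c\sigma^2}G(v_m)^2\varphi(v_m)=o\{G(v_m)^2/m\}.
$$
Thus
$$
\lim_{x\downarrow0}\limsup_K\,mE(Y_1^2;\,Y_1\le x)=0.\tag{A.15}
$$

Conditions (A.14) and (A.15) are the convergence criterion for triangular arrays of independent nonnegative variables (Gnedenko and Kolmogorov, 1954, Section 25). After centering, $\sum_kY_k$ converges to an infinitely divisible law with no normal part and Lévy measure $\gamma x^{-\gamma-1}dx$ on $(0,\infty)$. This law is stable of index $\gamma$.

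Take $a_K=G(v_m)/m$. By (A.12),
$$
a_K=\ell^{\,1-A(1-1/\gamma)^2+o(1)}.
$$
The exponent is positive, so the remainder in (A.11) is $o_p(a_K)$. ∎

### A.6 Proof of Corollary 4.1

(i) Use consecutive blocks of length $\lceil(Kh)^{1/2}\rceil$, with the last possibly shorter. Separate them by gaps of $h$ indices, and put the gaps in $I_0$. Then $|I_0|/K\le2(h/K)^{1/2}$ and $R_K\ge(K/h)^{1/2}/2$. Between blocks, $\omega(\rho_{ij})\to0$ uniformly. So Assumption 3 holds.

(ii) There are $A>1$ and a subsequence along which $K/h\le\ell^{A-1}$. Choose $\gamma\in(1,2)$ with $A(1-1/\gamma)^2<1$. For large $K$ in this subsequence, use the array of Theorem 4.1. Its blocks have size at most $\lceil K/\ell^A\rceil\le h$, so $\alpha_h=0$. For all other $K$, use independent variables. Along the subsequence, one normalization gives a stable limit of index $\gamma\ne1$. By the convergence of types theorem, no normalization gives $S_0$. ∎
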